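# Rate Region of Boltzmann Voting: How Many Answers Can a Temperature Elect?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann vote weights each rollout of a language model by $e^{\tau\phi}$, where $\phi$ is its score. Wang, Zhu and Hu (2026) showed that choosing the temperature $\tau$ separately for each query can raise the accuracy ceiling. The rollouts do not depend on $\tau$, so this gain comes from steering one rollout distribution toward different answers. We determine how far such steering can go. For arbitrary score distributions, we characterize exactly which sequences of winners and error exponents can occur as the temperature rises. In particular, some query has $k\ge2$ different winners, each with error exponent at least $I$, if and only if
$$(1^2+2^2+\dots+k^2)(1-e^{-I})<1.$$
With $n$ rollouts and temperatures up to $\tau_{\max}$, the largest number of answers that can each be elected with probability $2/3$ is of order $\min\{n^{1/3},(n\log^2\tau_{\max})^{1/5}\}$. Adaptive voting therefore selects from a short list that can be formed without labels. This yields a sharp bound on the convergence rate of its cost–accuracy frontier in terms of the coverage it gains.

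## 1 Introduction

The rollouts of a language model can be aggregated by counting answers (Wang et al., 2023), by taking the best-scored one (Cobbe et al., 2021), or by weighting answers with their scores (Taubenfeld et al., 2025). Wang, Zhu and Hu (2026), henceforth WZH, place these rules in one family indexed by a temperature. Their optimal policy picks a temperature and a rollout count for each query. It solves every query on which some temperature favors the correct answer, and the slowest of these queries determines how quickly accuracy saturates.

That policy picks the temperature using the query's accuracy curves, which depend on the correct answer. Had another answer been correct, with the same rollouts, it would have tried to elect that one. To interpret its ceiling, we need to know how many answers it could have elected.

**Prior work on changing the winner.** WZH give an example in which the temperature decides between two answers. In social choice, changing the scoring rule can produce a great many outcomes from one profile (Saari, 1992), but the margins may be too small to survive sampling. The immediate bound that accounts for sampling uses frequency. An answer elected with error exponent $I$ has probability at least $1-e^{-I}$, which allows about $1/I$ winners when $I$ is small.

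**The cost of a change of winner.** The true number is much smaller, because the costs of successive winners accumulate. An answer that leads at one temperature and is overtaken at a higher one must owe its lead to frequency. It needs more mass than its successor, which in turn needs more mass than the next winner. We make this precise in order to settle the following question.

*For a single query, **how many answers** can the temperature elect, and **at what error rates**?*

| Line of work | many answers | sampling error | effect of $\tau_{\max}$ | exact rate region |
|---|---|---|---|---|
| Outcomes of scoring rules (Fishburn, 1981; Saari, 1992) | ✓ | – | – | – |
| Rate of the correct answer (WZH) | ✓ | ✓ | – | – |
| Joint rates of all winners (this paper) | ✓ | ✓ | ✓ | ✓ |

Table 1: What is known about the outcomes obtainable by changing the voting rule.

We prove three groups of results.

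First, we find the exact rate region. The square root of a winner's probability must exceed the sum of $\sqrt{1-e^{-I}}$ over that winner and all later ones, and the resulting constraint on total mass is the only one.

Second, we count the electable answers. The count follows a cube-root law for unrestricted temperatures and a fifth-root law under a fixed cutoff. We determine the crossover and prove both laws for finitely many rollouts, uniformly over queries.

Third, we apply these results to the adaptive frontier. Its coverage can exceed that of every label-free list of $k-1$ answers only if its convergence rate is $O(k^{-3})$, and we give the best possible bound for every $k$.

## 2 Why a Temperature Is a Choice Among Answers

### 2.1 Rollouts and the strength of a vote

We use the model of WZH. A query generates i.i.d. rollouts $(\ell_i,\phi_i,a_i)$, consisting of a token cost, a score in $[0,1]$ and an answer from a finite set. After $n$ rollouts, the vote at temperature $\tau\ge0$ returns a maximizer of
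$$W_\tau(a,n)=\sum_{i\le n}e^{\tau\phi_i}\mathbf 1\{a_i=a\}.$$
Ties may be broken by any rule that does not use the correct answer.

Let $\mu_a(E)=\mathbb P(a_1=a,\ \phi_1\in E)$, and let $p(a)$ be the total mass of $\mu_a$. For a finite measure $\mu$ on $[0,1]$, put
$$\omega_\tau(\mu)=\int e^{\tau\phi}d\mu,\qquad G_{\tau,\theta}(\mu)=\int\big(1-e^{-\theta e^{\tau\phi}}\big)d\mu,\qquad H_{\tau,\theta}(\mu)=\int\big(e^{\theta e^{\tau\phi}}-1\big)d\mu.$$

**Definition 2.1** (Strength). *The strength of $a$ against $a'$, and the strength of $a$, are*
$$J_\tau(a,a')=\sup_{\theta\ge0}\big[G_{\tau,\theta}(\mu_a)-H_{\tau,\theta}(\mu_{a'})\big],\qquad J_\tau(a)=\min_{a'\ne a}J_\tau(a,a').$$
*The temperature $\tau$ elects $a$ with strength $\varepsilon>0$ if $J_\tau(a)\ge\varepsilon$.*

Strength is a reparametrization of the error exponent. If $X$ is the contribution of one rollout to the lead of $a$ over $a'$, the bracket equals $1-\mathbb Ee^{-\theta X}$. Hence
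$$\mathbb P\big(W_\tau(a,n)\le W_\tau(a',n)\big)\le e^{-nJ_\tau(a,a')}.\tag{1}$$
Moreover, $J_\tau(a)>0$ exactly when $a$ is the unique maximizer of $\omega_\tau(\mu_a)$. By Cramér's theorem, the probability of returning another answer then decays at the rate
$$I_\tau(a)=-\log\big(1-J_\tau(a)\big).$$
For the correct answer, this is the rate $I_\tau(q)$ of WZH.

### 2.2 Electable answers

**Definition 2.2** (Electable set). *For a rollout law $P$ and $\varepsilon\in(0,1)$, let $S_\varepsilon(P)$ be the set of answers elected with strength $\varepsilon$ by some $\tau\le\tau_{\max}$. Let $K(\varepsilon,\tau_{\max})$ be the largest size of this set over all finite answer spaces and all laws.*

The value $\tau_{\max}=\infty$ allows every finite temperature. Since $J_\tau(a)\le p(a)$, we have the frequency bound $K\le1/\varepsilon$.

**Example 2.1** (Three winners). Take answers of probabilities $9/14$, $4/14$ and $1/14$, with increasing deterministic scores. Make the first score gap much larger than the second. At $\tau=0$, the first answer wins with strength $(\sqrt9-\sqrt4)^2/14=1/14$. An intermediate temperature suppresses it and weights the other two almost equally, so the second wins with strength close to $(\sqrt4-\sqrt1)^2/14=1/14$. A very large temperature elects the third with strength close to $1/14$.

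We next show that no score distribution improves on this example.

## 3 The Rate Region and the Number of Electable Answers

### 3.1 Which winners and rates can coexist

**Theorem 1** (Rate region). *Let $k\ge2$, and let $y_1,\dots,y_k$ be answers with $y_j\ne y_{j+1}$. Let $F$ be the set of indices at which an answer appears for the first time. Given $\varepsilon_1,\dots,\varepsilon_k>0$, there exist a rollout law and temperatures $0\le\tau_1<\dots<\tau_k$ with $J_{\tau_j}(y_j)\ge\varepsilon_j$ for all $j$ if and only if*
$$\sum_{j\in F}\Big(\sum_{i\ge j}\sqrt{\varepsilon_i}\Big)^2<1.\tag{2}$$
*Every such law satisfies*
$$\sum_{i\ge j}\sqrt{\varepsilon_i}<\sqrt{p(y_j)}\qquad(1\le j\le k).\tag{3}$$

Answers may repeat. For example, two answers can alternate through $k$ wins of strength $\varepsilon$ exactly when $(k^2+(k-1)^2)\varepsilon<1$.

The difficulty is that an answer has a whole distribution of scores. Rare high scores may dominate its expected weight while common low scores determine its error rate, and different parts of the distribution matter against different rivals. The proof shows that each win can nevertheless be represented by a single score. These scores can be chosen in increasing order while preserving each winner's strength against its successor.

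### 3.2 A cube-root law and a fifth-root law

From now on, $\tau_{\max}\in[e,\infty]$. Write
$$L=\log\tau_{\max},\qquad\Phi(x)=\min\{x^{1/3},(L^2x)^{1/5}\},\qquad\varepsilon^*_k=\frac6{k(k+1)(2k+1)}.$$
The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 2** (Number of electable answers). *For every $\varepsilon\in(0,1)$,*
$$K(\varepsilon,\infty)=\max\{k:\varepsilon<\varepsilon_k^*\},\qquad K(\varepsilon,\tau_{\max})\asymp\Phi(1/\varepsilon).$$

Thus two winners require $\varepsilon<1/5$, three require $\varepsilon<1/14$, and four require $\varepsilon<1/30$. As $\varepsilon\to0$, the unrestricted count is asymptotic to $(3/\varepsilon)^{1/3}$. Reaching this order requires temperatures exponentially large in the number of winners. Under a fixed cutoff, as in the theory of WZH, the count is of order $\varepsilon^{-1/5}$.

These bounds depend on the Boltzmann family. Replacing $e^{\tau\phi}$ by $w(\phi)$ in Definition 2.1 defines strength for any weight function $w$, and general monotone weights nearly attain the frequency bound.

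**Proposition 1** (Monotone weights). *For $k=2^d$ with $d\ge1$, there is a rollout law on which each of $k$ answers is elected with strength $1/(200kd^4)$ by some positive nondecreasing weight function.*

### 3.3 Finitely many rollouts

Error exponents do not by themselves control a finite vote. A very rare, heavily weighted rollout can reverse the limiting winner while almost never appearing in the sample. The same counts hold nonetheless.

**Theorem 3** (Finite counts).

*(i) Fix $v\in(1/2,1)$ and $n\ge1$. Count the answers that the vote over $n$ rollouts returns with probability at least $v$ at some $\tau\le\tau_{\max}$. The maximum over rollout laws is of order $\Phi(n)$, with constants depending only on $v$.*

*(ii) There is an absolute $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $N\ge\log(1/\delta)$. Count the answers returned with probability at least $1-\delta$ by some pair $(\tau,n)$ with $\tau\le\tau_{\max}$ and $n\le N$. The maximum over rollout laws is $\asymp\Phi(N/\log(1/\delta))$.*

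The lower bound in (ii) uses one common count. At high confidence, therefore, adapting the count as well as the temperature changes the worst-case number of electable answers by only a constant factor.

## 4 Label-Free Lists and the Adaptive Frontier

Let $q\sim\mathcal Q$ have rollout law $P_q$ and correct answer $a^*(q)$. Suppose that every rollout costs at least $\ell_{\min}>0$ tokens. We recall three objects from WZH, with their measurability conventions.

- The solvable set $\mathcal C^{\rm ad}$ consists of the queries with $J_\tau(a^*(q))>0$ for some $\tau\le\tau_{\max}$.
- The frontier $R^{\rm ad}(b)$ is the best accuracy of a policy that commits to a possibly random pair $(\tau,n)$ for each query, subject to $\mathbb E\exp(\gamma\sum_{i\le n}\ell_i)\le e^{\gamma b}$. Here $\gamma>0$ is fixed.
- The worst exchange rate is
$$r^{\rm ad}=\operatorname*{ess\,inf}_{q\in\mathcal C^{\rm ad}}\frac{\sup_\tau I_\tau(a^*(q))}{\gamma^{-1}\log\mathbb E[e^{\gamma\ell_1}\mid q]}.$$

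Under regularity conditions, WZH prove that $R^{\rm ad}(b)$ approaches its ceiling with gap $e^{-r^{\rm ad}b(1+o(1))}$.

Let $A_k$ be the largest value of $\mathbb P[a^*(q)\in S(P_q)]$ over maps $S$ from rollout laws to lists of at most $k$ answers. No method that sees only rollouts has accuracy above $A_1$, and $A_k\le kA_1$.

**Theorem 4** (Coverage against speed).

*(i) If $k\ge2$ and $\mathbb P[\mathcal C^{\rm ad}]>A_{k-1}$, then*
$$r^{\rm ad}\ell_{\min}\le-\log(1-\varepsilon^*_k)\qquad\text{and}\qquad r^{\rm ad}\ell_{\min}\le C\min\{k^{-3},L^2k^{-5}\}.$$
*The first bound is best possible when $\tau_{\max}=\infty$. The second is best possible up to the absolute constant $C$, for every cutoff.*

*(ii) Let $b$ be a feasible budget and $\delta\le\delta_0$. Suppose $x=2b/(\ell_{\min}\log(1/\delta))\ge1$. Then, with $k=\lfloor C\Phi(x)\rfloor$,*
$$1-R^{\rm ad}(b)\ge\delta\,\big(1-A_k-e^{-\gamma b}\big).$$

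In particular, the bounds in (i) apply whenever adaptive coverage exceeds $(k-1)A_1$. Neither part needs the regularity conditions of WZH.

The list behind (i) is $S_\varepsilon(P_q)$, and it can be estimated without labels. Computed on the empirical law of a pool, it always has at most $K(\varepsilon,\tau_{\max})$ entries. By the strong law of large numbers, it eventually contains every answer whose strength exceeds $\varepsilon$ at some allowed temperature.

For a sense of scale, the slowest exchange rate fitted by WZH on MATH-500 is $0.64\times10^{-4}$ per risk-adjusted token. Suppose a query has at least this rate and its rollouts cost at least 600 such tokens. Its correct answer then has strength above $1/30$, so it lies in a label-free list of at most three answers.

## 5 Related Work

**Voting at test time.** The model, the rates and the frontier are those of WZH, the closest earlier work. They also observe that abandoning the slowest queries of a population trades ceiling for speed. Theorem 4 gives a tradeoff valid for every population. Chen et al. (2024) and Liu (2026) study reversals of accuracy as the rollout count grows, whereas we vary the rule. Kuang et al. (2026) find that the best score weighting varies considerably between questions. Proposition 1 shows how much more freedom a per-question weighting can have than a per-question temperature.

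**Scoring rules and exponential sums.** Fishburn (1981) and Saari (1992) study the outcomes obtainable from one profile under different scoring rules. For two answers, changes of winner are zeros of an exponential sum, the subject of Descartes' rule of signs. Jindal et al. (2020) show that a polynomial with $k$ independent standard Gaussian coefficients has $O(\sqrt k)$ real zeros in expectation, and attain this order with widely separated exponents. Our construction for Theorem 1 uses the same separation of scales. The counting in Lemma A.3 is in the spirit of the convexity argument for short cooling schedules of Štefankovič, Vempala and Vigoda (2009). The anti-concentration step in Theorem 3 is a standard argument of Littlewood–Offord type.

## 6 Conclusion

The winners and error exponents along the temperature path are characterized by the single inequality (2). It limits an adaptive temperature to a choice among a few answers, and it forces a large gain in coverage to come with slow convergence. Our results are worst-case statements, and we report no experiments. The constants in the order estimates are not optimized, and the value obtained for $\delta_0$ is extremely small. We have not determined whether Theorem 3(i) extends to success probabilities at most $1/2$.

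## A Proofs

Section A.1 reduces a sequence of winners to a sequence of point masses and bounds its length. The remaining subsections follow the order of the main text. The letter $C$ denotes an absolute constant that may change between occurrences.

### A.1 Preliminaries: replacing winners by point masses

An *atom* is a measure $u=m\delta_s$ with mass $m>0$ and score $s\in[0,1]$. It lies *under* $\mu$ if $me^{ts}\le\omega_t(\mu)$ for every $t\ge0$. We use three elementary facts.

**(F1)** The ratio $G_{\tau,\theta}(\mu)/\theta$ is nonincreasing in $\theta>0$, and $G_{\tau,\theta}(\mu)\le\theta\omega_\tau(\mu)\le H_{\tau,\theta}(\mu)$.

**(F2)** If $u$ lies under $\mu$, then $m\le\mu([0,1])$ and $H_{\tau,\theta}(u)\le H_{\tau,\theta}(\mu)$. The latter follows from $H_{\tau,\theta}=\sum_{r\ge1}\theta^r\omega_{r\tau}/r!$.

**(F3)** If the atom $u'$ has score at least that of $u$, then $H_{\tau,\theta}(u')/H_{\tau,\theta}(u)$ is nondecreasing in $\theta$. Indeed, $\theta\,\partial_\theta\log(e^{\theta w}-1)=\theta w/(1-e^{-\theta w})$ increases with $w$.

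For $\mu\ne0$, the function $f(t)=\log\omega_t(\mu)$ is smooth and convex. The *tangent atom* at $t$ has score $s=f'(t)$ and mass $m=e^{f(t)-ts}$. By convexity, it lies under $\mu$.

**Lemma A.1** (One score suffices). *For $\mu\ne0$, $\tau\ge0$ and $\theta>0$, some atom $u$ under $\mu$ satisfies $G_{\tau,\theta}(u)\ge G_{\tau,\theta}(\mu)$.*

*Proof.* Put $h(\phi)=\log(1-e^{-\theta e^{\tau\phi}})$. With $x=\theta e^{\tau\phi}$, we have $h'(\phi)=\tau x/(e^x-1)$. Thus $h$ is concave and $0\le h'\le\tau$. By the intermediate value theorem, some $t\in[0,\tau]$ satisfies $t=h'(f'(t))$. Let $u=m\delta_s$ be the tangent atom at this $t$. Then $h(\phi)\le h(s)+t(\phi-s)$, so
$$G_{\tau,\theta}(\mu)=\int e^h\,d\mu\le e^{h(s)-ts+f(t)}=me^{h(s)}=G_{\tau,\theta}(u).\qquad\blacksquare$$

**Lemma A.2** (Ordered reduction). *Let $k\ge2$, $0\le\tau_1<\dots<\tau_k$ and $\varepsilon_1,\dots,\varepsilon_k>0$. Suppose that finite measures $\mu_1,\dots,\mu_k$ satisfy*
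$$\sup_\theta\big[G_{\tau_j,\theta}(\mu_j)-H_{\tau_j,\theta}(\mu_i)\big]\ge\varepsilon_j\qquad\text{whenever }|i-j|=1.$$
*Then there are atoms $u_j=m_j\delta_{s_j}$ under $\mu_j$ with $m_k>\varepsilon_k$ such that, for $j<k$,*
$$\eta_j:=\log\frac{\omega_{\tau_j}(u_j)}{\omega_{\tau_j}(u_{j+1})}>0,\qquad\omega_{\tau_{j+1}}(u_{j+1})>\omega_{\tau_{j+1}}(u_j),\tag{4}$$
$$\sqrt{\varepsilon_j}\le\sqrt{m_j}\,\big(1-e^{-\eta_j/2}\big)\le\sqrt{m_j}-\sqrt{m_{j+1}}.\tag{5}$$

*Proof.* All the measures are nonzero, so the suprema are attained at positive values of $\theta$.

***Step 1 (choosing the atoms).*** We proceed in increasing order of $j$, with $s_0=0$. At stage $j$, abbreviate $g(\theta)=G_{\tau_j,\theta}(\mu_j)$ and $H_\theta=H_{\tau_j,\theta}$. We seek $\theta_j>0$ with three properties.

(a) If $j<k$, then $g(\theta_j)/\theta_j>\omega_{\tau_j}(\mu_{j+1})$.

(b) If $j>1$, then $g(\theta_j)/\theta_j>\omega_{\tau_j}(u_{j-1})$.

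(c) If $j<k$, then $g(\theta_j)-H_{\theta_j}(u)\ge\varepsilon_j$ for every atom $u$ under $\mu_{j+1}$ whose score is at least $s_{j-1}$.

The hypothesis and (F2) provide $\alpha>0$ when $j<k$, and $\beta>0$ when $j>1$, such that
$$g(\alpha)-H_\alpha(\mu_{j+1})\ge\varepsilon_j,\qquad g(\beta)-H_\beta(u_{j-1})\ge\varepsilon_j.$$
By (F1), every $\theta\le\alpha$ satisfies (a), and every $\theta\le\beta$ satisfies (b). By (F2), $\alpha$ satisfies (c). Take $\theta_1=\alpha$ and $\theta_k=\beta$. For $1<j<k$, there are three cases.

- If $\alpha\le\beta$, take $\theta_j=\alpha$.
- If $\alpha>\beta$ and $g(\alpha)>H_\alpha(u_{j-1})$, take $\theta_j=\alpha$. Property (b) follows from (F1).
- If $\alpha>\beta$ and $g(\alpha)\le H_\alpha(u_{j-1})$, take $\theta_j=\beta$. Only (c) needs checking. An atom $u$ as in (c) satisfies $H_\alpha(u)<g(\alpha)\le H_\alpha(u_{j-1})$. By (F3), $H_\beta(u)\le H_\beta(u_{j-1})\le g(\beta)-\varepsilon_j$.

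Now use Lemma A.1 to choose $u_j$ under $\mu_j$ with $G_{\tau_j,\theta_j}(u_j)\ge g(\theta_j)$. At the last stage, this gives $m_k>G_{\tau_k,\theta_k}(u_k)\ge\varepsilon_k$.

***Step 2 (the scores increase).*** By (F1), $\omega_{\tau_j}(u_j)\ge g(\theta_j)/\theta_j$. Hence (a) and (b) give (4). The ratio $\omega_t(u_{j+1})/\omega_t(u_j)$ is therefore below one at $\tau_j$ and above one at $\tau_{j+1}$. This forces $s_{j+1}>s_j$. Since this holds for all $j$, property (c) applies to $u_{j+1}$.

***Step 3 (comparing two atoms).*** Put $x=\theta_je^{\tau_js_j}$ and $\rho=e^{\tau_j(s_{j+1}-s_j)}\ge1$. Using (c), then $e^{\rho x}-1\ge\rho(e^x-1)$, and then the arithmetic–geometric mean inequality, we get
$$\varepsilon_j\le m_j(1-e^{-x})-\rho m_{j+1}(e^x-1)\le\big(\sqrt{m_j}-\sqrt{\rho m_{j+1}}\big)^2.$$
Since $m_{j+1}\le\rho m_{j+1}=m_je^{-\eta_j}<m_j$, this proves (5). $\blacksquare$

**Lemma A.3** (Length of a sequence of atoms). *Let $0\le\tau_1<\dots<\tau_k\le\tau_{\max}$ and $0<\varepsilon\le1$. Suppose that atoms $u_j=m_j\delta_{s_j}$ satisfy (4) and*
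$$\sum_jm_j\le1,\qquad m_k\ge\varepsilon,\qquad\sqrt{m_j}\,\eta_j\ge\sqrt\varepsilon\quad(j<k).$$
*Then $k\le C\Phi(1/\varepsilon)$.*

*Proof.* Write $\Delta_j=s_{j+1}-s_j$ and $D_j=\log(m_j/m_{j+1})$. Condition (4) says
$$D_j=\eta_j+\tau_j\Delta_j,\qquad0<\eta_j<(\tau_{j+1}-\tau_j)\Delta_j.$$
Thus $\Delta_j>0$ and $D_j\ge\eta_j$. The masses decrease, so $m_j\le1/j$. Multiplying the upper bound on $\eta_j$ by $1+\tau_j$ and substituting $\tau_j\Delta_j=D_j-\eta_j$ gives
$$(1+\tau_{j+1})\eta_j<(\tau_{j+1}-\tau_j)(\Delta_j+D_j).$$
Consequently,
$$\eta_j\le\min\{D_j,\ \lambda_j(\Delta_j+D_j)\},\qquad\lambda_j:=\log\frac{1+\tau_{j+1}}{1+\tau_j}.\tag{6}$$

If $k\le2+4\log(1/\varepsilon)$, the claim holds because $\Phi(1/\varepsilon)\ge\varepsilon^{-1/5}$. Otherwise, consider the indices $k/2\le j<k$, of which there are at least $(k-1)/2$. Over these indices, the positive sequences $\sqrt{m_j}-\sqrt{m_{j+1}}$, $\Delta_j$ and $\lambda_j$ have sums at most $\sqrt{2/k}$, $1$ and $2L$. Each exceeds $12/k$ times its bound at no more than $k/12$ indices. Also $\sum_jD_j\le\log(1/\varepsilon)$, so $D_j>1$ at no more than $\log(1/\varepsilon)$ indices.

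Some index $j$ avoids all four exceptions. There $1-e^{-D_j/2}\ge D_j/3$, and hence
$$\sqrt{m_j}\,(D_j+\Delta_j)\le Ck^{-3/2},\qquad\lambda_j\le24L/k.$$
By (6), $\sqrt\varepsilon\le Ck^{-3/2}\min\{1,L/k\}$, which is the claim. $\blacksquare$

### A.2 Proof for §3.1: the rate region

*Proof of Theorem 1.* ***Necessity.*** Apply Lemma A.2 to $\mu_{y_1},\dots,\mu_{y_k}$. Summing (5) and using $m_k>\varepsilon_k$ gives
$$\sum_{i\ge j}\sqrt{\varepsilon_i}<\sqrt{m_j}\le\sqrt{p(y_j)}.$$
This is (3). Squaring and summing over $F$ gives (2).

***Sufficiency.*** By (2), there is $c>1$ such that the numbers $x_j=c\sum_{i\ge j}\sqrt{\varepsilon_i}$ satisfy $\sum_{j\in F}x_j^2=1$. Put $x_{k+1}=0$. Let $j'$ be the next index after $j$ with $y_{j'}=y_j$, or $k+1$ if there is none.

For $R>1$, let a rollout have type $j$ with probability $x_j^2-x_{j'}^2$. A rollout of type $j$ has answer $y_j$ and score $1-R^{-2j}$. These probabilities telescope to one. Among the types $i\ge j$, the answer $y_j$ has mass $x_j^2$, and every other answer has mass at most $x_{j+1}^2$.

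Set $\tau_j=R^{2j-1}$. Dividing all weights by $e^{\tau_j}$ does not change strengths, and leaves type $i$ with weight $\exp(-R^{2(j-i)-1})$. As $R\to\infty$, this tends to one for $i\ge j$ and to zero for $i<j$. Therefore
$$\liminf_{R\to\infty}J_{\tau_j}(y_j)\ge\sup_{\theta\ge0}\big[x_j^2(1-e^{-\theta})-x_{j+1}^2(e^\theta-1)\big]=(x_j-x_{j+1})^2=c^2\varepsilon_j.$$
Any sufficiently large $R$ works. $\blacksquare$

Because $c>1$, each score can be spread over a short interval without losing the conclusion. The theorem thus also holds within the atomless score laws assumed by WZH.

### A.3 Proofs for §3.2: counting the winners

**Lemma A.4** (Construction under a cutoff). *For $k\ge2$, there are a law on the answers $1,\dots,k$ and temperatures $\tau_1,\dots,\tau_k\le\tau_{\max}$ such that*
$$J_{\tau_j}(j,i)\ge(i-j)^2\zeta_k\quad(i\ne j),\qquad\zeta_k:=\frac{\min\{k^{-3},L^2k^{-5}\}}{576e}.$$

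*Proof.* Put $h=\min\{1,L/k\}$ and $\tau_j=e^{jh}$. Give answer $j$ probability $p_j\propto e^{-j/k}$ and a deterministic score $s_j$, where $s_1=0$ and $s_{j+1}-s_j=e^{-(j+1/2)h}/k$. Then $s_k\le1$, $p_j\ge1/(ek)$, and
$$\log\frac{\omega_{\tau_j}(\mu_i)}{\omega_{\tau_j}(\mu_{i+1})}=\frac{1-e^{(j-i-1/2)h}}k.$$
This is at least $h/(3k)$ for $i\ge j$, and at most $-h/(3k)$ for $i<j$.

Fix $i\ne j$ and put $g=|i-j|h/(3k)\le1/3$. At temperature $\tau_j$, normalize the weight of a vote for $j$ to one, and let $w$ be the weight of a vote for $i$. Then $p_iw\le p_je^{-g}$, and so $w\le e$. For $0\le x\le1$, we have $1-e^{-x}\ge x-x^2$ and $e^x-1\le x+x^2$. Taking $\theta=g/16$ gives
$$J_{\tau_j}(j,i)\ge\theta p_j(1-e^{-g})-\theta^2(p_j+p_iw^2)\ge p_j\big(\theta g/2-4\theta^2\big)=p_jg^2/64.$$
This is at least $(i-j)^2\zeta_k$. $\blacksquare$

Since $576e<12^3$, we have
$$k\le\Phi(x)/12\quad\Longrightarrow\quad\zeta_k\ge1/x.\tag{7}$$

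*Proof of Theorem 2.* Distinct electable answers have distinct temperatures. Ordering them by temperature and applying Theorem 1 with all $\varepsilon_j=\varepsilon$ gives the formula for $K(\varepsilon,\infty)$. A law concentrated on one answer covers the case $k=1$.

Under a cutoff, the atoms from Lemma A.2 satisfy the hypotheses of Lemma A.3, by (5) and (F2). This gives the upper bound. Lemma A.4 and (7) give $K\ge\max\{1,\lfloor\Phi(1/\varepsilon)/12\rfloor\}$. $\blacksquare$

*Proof of Proposition 1.* Index the answers by $\{0,1\}^d$. Take increasing score levels $l=1,\dots,4d$, divided into $d$ consecutive blocks of four. In block $i$, an answer uses the two outer levels if its $i$th bit is zero, and the two inner levels otherwise. It puts mass $1/(2dk)$ on each level it uses. Under the weight $l$, all answers then have the same expected weight.

For an answer $a$, use the nondecreasing weight $w_a(l)=l+\mathbf 1\{a\text{ uses }l\}\le5d$. Its one-rollout lead $X$ over any rival satisfies $\mathbb EX\ge1/(dk)$ and $\mathbb EX^2\le50d^2/k$. With $\theta=1/(100d^3)$, we have $|\theta X|\le1$, and so
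$$1-\mathbb Ee^{-\theta X}\ge\theta\,\mathbb EX-\theta^2\mathbb EX^2\ge\frac1{200kd^4}.\qquad\blacksquare$$

### A.4 Proofs for §3.3: finitely many rollouts

We use three published inequalities.

- The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984).
- For independent centered variables $Z_i$ of total variance one, the distribution function of $\sum_iZ_i$ is uniformly within $0.56\sum_i\mathbb E|Z_i|^3$ of the standard normal one (Shevtsova, 2010).
- For independent nonnegative variables $Y_i$ with means at most one, $\mathbb P(\sum_iY_i<\sum_i\mathbb EY_i+1)\ge1/13$ (Feige, 2006).

*Proof of the lower bounds in Theorem 3.* Take the law of Lemma A.4. By (1), the vote at $\tau_j$ fails to return $j$ with probability at most $2\sum_{d\ge1}e^{-nd^2\zeta_k}$. This is at most $\delta$ when $n\zeta_k\ge\log(4/\delta)$. Apply (7) with $x=n/\log(4/\delta)$, taking $\delta=1-v$ for (i) and $n=\lfloor N\rfloor$ for (ii). If $\Phi(x)<24$, a law concentrated on one answer suffices. $\blacksquare$

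*Proof of the upper bound in Theorem 3(i).* Write $v=1/2+2\kappa$. Suppose that each of $k$ answers $a$ is returned with probability at least $v$ at a temperature $\tau_a$.

***Step 1 (independent answers).*** Let $S$ consist of the $\lfloor\kappa k\rfloor$ least probable of these answers. Their total probability is at most $\kappa$. At a cost of $\kappa$ in total variation, replace their scores in the sample by independent Poisson processes $\nu_a$ of intensities $n\mu_a$. Put
$$W_a=\omega_{\tau_a}(\nu_a),\qquad t_a=\max_{a'\in S\setminus\{a\}}\omega_{\tau_a}(\nu_{a'}),$$
where an empty maximum is zero. Then $\mathbb P(W_a>0,\ W_a\ge t_a)\ge1/2+\kappa$.

***Step 2 (wins by a clear margin).*** Generate $\nu_a$ by keeping each point of a process of intensity $2n\mu_a$ on a fair coin toss. Condition on that larger process, assumed nonempty, and on all other answers. Then $t_a$ is fixed, and $W_a=\sum_i\xi_iw_i$ with fair bits $\xi_i$. Let $\sigma^2=\sum_iw_i^2$. We claim that
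$$\mathbb P(t_a\le W_a<t_a+\sigma/4)\le1/2.$$
If some $w_i\ge\sigma/4$, then, given the other bits, at most one value of $\xi_i$ puts $W_a$ in the interval. Otherwise $\sum_iw_i^3/\sigma^3\le1/4$. The interval has length half a standard deviation, so the normal approximation bounds its probability by $0.2+2(0.56)/4<1/2$.

Let $\sigma_a^2\le\sigma^2$ be the sum of the squared weights of the retained points. Call $a$ *decisive* if $W_a>0$ and $W_a-t_a\ge\sigma_a/4$. By Step 1 and the claim, each $a\in S$ is decisive with probability at least $\kappa$.

***Step 3 (few answers are decisive together).*** Fix a realization with $T\ge1$ points in total. For each decisive $a$, let $m_a\delta_{s_a}$ be the tangent atom of $\nu_a$ at $\tau_a$. Then $m_ae^{\tau_as_a}=W_a$, and $s_a$ is the weighted mean score. Jensen's inequality gives $e^{\tau_as_a}\le\sigma_a^2/W_a$, so $m_a\ge W_a^2/\sigma_a^2\ge1$.

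At $\tau_a$, every other such atom has weight at most $t_a$, and
$$\log\frac{W_a}{t_a}\ge\frac{W_a-t_a}{W_a}\ge\frac1{4\sqrt{m_a}}.$$
Order the atoms by temperature and divide their masses by $T$. They satisfy Lemma A.3 with $\varepsilon=1/(16T)$. Thus at most $C\Phi(16T)$ answers are decisive, and none is when $T=0$. Since $\Phi$ is increasing and concave, and $\mathbb ET\le n$, taking expectations gives $\kappa\lfloor\kappa k\rfloor\le C\Phi(16n)$. Hence $k\le C\kappa^{-2}\Phi(n)$. $\blacksquare$

In part (ii), different answers may use different counts, so they cannot be compared in one sample. We clip their rarest high scores and use a converse to Chernoff's bound.

**Lemma A.5** (Converse bound). *Let $X$ be bounded, with $X\ge-z$ and $\mathbb P(X=-z)\ge1/(2n)$ for some $z>0$. Put $I=-\log\inf_{\theta\ge0}\mathbb Ee^{-\theta X}$. For i.i.d. copies $X_i$, the event $E=\{X_1+\dots+X_n<0\}$ satisfies*
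$$\log\frac1{\mathbb P(E)}\le507\,(nI+\log2).$$

*Proof.* Let $\theta$ attain the infimum, and tilt each coordinate by the density $e^{-\theta X+I}$. Under the tilted law $\widetilde{\mathbb P}$, optimality of $\theta$ gives $\widetilde{\mathbb E}X\le0$ and $\theta\widetilde{\mathbb E}X=0$. The relative entropy of the tilted sample is therefore $nI$. Also $\pi:=\widetilde{\mathbb P}(X=-z)\ge1/(2n)$.

Feige's inequality, applied to $1+X_i/z$, gives $\widetilde{\mathbb P}(X_2+\dots+X_n<z)\ge1/13$. If $U$ counts the coordinates equal to $-z$, it follows that
$$\widetilde{\mathbb E}[U\mathbf 1_E]\ge n\pi/13,\qquad\widetilde{\mathbb E}U^2\le n\pi+(n\pi)^2\le3(n\pi)^2.$$
By Cauchy–Schwarz, $\widetilde{\mathbb P}(E)\ge1/507$. Data processing for relative entropy gives $nI\ge\widetilde{\mathbb P}(E)\log(1/\mathbb P(E))-\log2$, which completes the proof. $\blacksquare$

*Proof of the upper bound in Theorem 3(ii).* Take $\delta_0=e^{-2400}$ and write $\Lambda=\log(1/\delta)$. Assign to each counted answer $a$ one pair $(\tau,n)$ that returns it with probability at least $1-\delta$. An answer must appear in order to win, so $(1-p(a))^n\le\delta$. If $n\le\Lambda$, this forces $p(a)>1/2$, which holds for at most one answer.

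Group the other answers by their counts into the ranges $B/2<n\le B$, where $B=2^i\Lambda$ and $1\le i\le\lceil\log_2(N/\Lambda)\rceil$. Fix one group. Each of its answers has $p(a)\ge1-e^{-\Lambda/n}\ge1/B$, so there is a score $c_a$ with
$$\mu_a((c_a,1])\le1/B\le\mu_a([c_a,1]).$$
Let $\mu_a'$ be the image of $\mu_a$ under $\phi\mapsto\min\{\phi,c_a\}$.

Take distinct $a,a'$ in the group, and let $(\tau,n)$ be the pair assigned to $a$. Define $X=e^{\tau\phi}$ on answer $a$, $X=-e^{\tau\min\{\phi,c_{a'}\}}$ on answer $a'$, and $X=0$ otherwise. If $\sum_{r\le n}X_r<0$, then $a$ loses the original vote. Lemma A.5 therefore gives $I\ge\Lambda/(600B)$, and hence $1-e^{-I}\ge\Lambda/(1200B)$. Clipping $\mu_a$ lowers $G_{\tau,\theta}$ by at most $1/B$. Thus
$$\sup_\theta\big[G_{\tau,\theta}(\mu'_a)-H_{\tau,\theta}(\mu'_{a'})\big]\ge\frac\Lambda{1200B}-\frac1B\ge\frac{2^{-i}}{2400}.$$

In particular, the answers in the group have distinct temperatures. Lemmas A.2 and A.3, applied to the clipped measures, bound the size of the group by $C\Phi(2^i)$. Since $2^{1/5}\le\Phi(2x)/\Phi(x)\le2^{1/3}$, the sum over groups is at most $C\Phi(N/\Lambda)$. $\blacksquare$

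### A.5 Proof for §4: the adaptive frontier

*Proof of Theorem 4.* ***Part (i).*** We may assume $r^{\rm ad}>0$. Let $0<\varepsilon<1-e^{-r^{\rm ad}\ell_{\min}}$. The denominator in the definition of $r^{\rm ad}$ is at least $\ell_{\min}$, so almost every solvable query has $a^*(q)\in S_\varepsilon(P_q)$. Therefore
$$A_{k-1}<\mathbb P[\mathcal C^{\rm ad}]\le A_{K(\varepsilon,\tau_{\max})},$$
and $K(\varepsilon,\tau_{\max})\ge k$. Theorem 2 gives $\varepsilon<\varepsilon_k^*\le1/5$ and $\varepsilon\le C\min\{k^{-3},L^2k^{-5}\}$. Letting $\varepsilon$ increase to $1-e^{-r^{\rm ad}\ell_{\min}}$ proves both bounds.

For sharpness, take a law that elects $k$ answers with strength $\varepsilon$, and give every rollout length $\ell_{\min}$. Let $k$ equally likely queries share this law, each with a different one of these answers as its correct answer. Then
$$\mathbb P[\mathcal C^{\rm ad}]=1,\qquad A_{k-1}=1-1/k,\qquad r^{\rm ad}\ell_{\min}\ge-\log(1-\varepsilon).$$
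Theorem 1 allows any $\varepsilon<\varepsilon_k^*$ when $\tau_{\max}=\infty$. Lemma A.4 allows $\varepsilon=\zeta_k$ under any cutoff.

***Part (ii).*** Let $S(P_q)$ be the list in Theorem 3(ii) with $N=2b/\ell_{\min}$. It has at most $k$ entries, so it omits $a^*(q)$ with probability at least $1-A_k$. By Markov's inequality, a feasible policy chooses $n>N$ with probability at most $e^{-\gamma b}$. Whenever $a^*(q)\notin S(P_q)$ and $n\le N$, the committed vote errs with conditional probability greater than $\delta$. Averaging over the query and the committed pair proves the bound. $\blacksquare$
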